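# Pricing Fast Charging Networks with Multi-Charger Queues: Chattering Optima and a Sharp Bound for Banded Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how closely posted tariffs can steer selfish electric vehicle (EV) users to the best static assignment when each charging station is an exact first-come-first-served M/G/c queue and charging times are the users' energy requests. Requests have a density bounded above and away from zero on a compact interval. We prove three results. 1) At every stable load, the marginal delay caused by a request has four bounded derivatives in its size. 2) In every network that can serve its demand, some tariff with $N$ energy bands has a unique equilibrium whose social cost is within $O(N^{-4})$ of the optimum. 3) For every $c\ge2$, there are networks of two identical $c$-charger stations in which every optimum randomizes and has infinitely many energy thresholds. In these networks every tariff has a suboptimal equilibrium, and the order $N^{-4}$ cannot be improved. They are obtained from any request density by adding a rare tail of large requests and taking a sufficiently small positive arrival rate.

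## I. Introduction

A fast charging station usually has several chargers and one waiting line, and a vehicle holds its charger for a time set by the energy it needs. Prices therefore affect congestion twice: they determine how many users come to a station, and which requests those users bring.

Moradipari, Tucker and Alizadeh [1] showed that a plug-in fee and a per-kWh price sort users among stations by energy thresholds. They also showed that such prices enforce the social optimum if waiting depends on the arrival rate alone. They point out that this assumption is unsuitable when charging is the purpose of the stop. For that case, they identify pricing against the worst equilibrium as a harder problem, and leave it open.

We address this problem without approximating the queues. Our contributions are as follows.

- **Regularity of the M/G/c queue.** For bounded requests with a bounded density, the marginal delay has four bounded derivatives at every stable load (Theorem 1). No formula for the mean wait is needed.
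- **A guarantee for all networks.** A tariff with $N$ energy bands can induce a unique equilibrium with excess cost $O(N^{-4})$, where the constant depends on the network (Theorem 2). Hence the value of the worst-equilibrium pricing problem equals the social optimum.
- **Failure of the threshold structure.** For each $c\ge2$ we construct lightly loaded two-station networks in which every optimum switches stations infinitely often and randomizes on an interval of requests (Theorem 3). In these networks no tariff attains the value of the pricing problem, and $N$ bands lose at least a constant times $N^{-4}$ (Theorem 4).

The negative results hold exactly at fixed positive arrival rates. We do not claim them for heavily loaded stations.

*Related Works:* Routing by job size was studied by Harchol-Balter, Crovella and Murta [2]. The closest structural result is that of Feng, Misra and Rubenstein [3]: for identical M/G/1 queues, some optimal static policy is deterministic and gives each queue one size interval. Theorem 3 shows that both conclusions can fail with two or more servers per queue. Whitt [4] studied partitions into multi-server groups using approximations, whose limits are discussed in [5]. For M/G/1, the externality of a customer is quadratic in its size, as shown by Haviv and Ritov [6] and developed by Jacobovic and Mandjes [7]. Recent charging models treat equilibria with fluid queues [8] and without a potential function [9].

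Several tools are borrowed. The leading light-traffic term of the M/G/c wait is due to Burman and Smith [10], and residual-time balance equations are classical [11]. Infinite switching in optimal control was discovered by Fuller [12], [13]. The local energy argument in Appendix D is of the type used by Bernis [14]. Appendix C combines moment-preserving purification [15], tolls from linear duality [16], and the usual gross-substitutes argument for uniqueness.

Section II gives the model and Section III analyzes one station. Section IV constructs the tariffs, and Section V describes the socially optimal pattern. Proofs are collected in the appendices.

## II. System Model

### A. Network and EV Users

There are finitely many origin-destination pairs $k$ and stations $j$. Users of pair $k$ arrive as a Poisson process of rate $q_k>0$. Their travel time through station $j$ is $t_{kj}$, with $t_{kj}=\infty$ if $j$ is unreachable.

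As in [1], users share a value of time, stations share a charging rate, and requests are independent with a common density $g$. We choose units so that the value of time and the charging rate equal one. The density is *regular*: it is supported on $[a,b]$, where $0\le a<b$, and is bounded above and away from zero there.

An *assignment* $u$ gives the probability $u_{kj}(x)$ that a user of pair $k$ with request $x$ goes to the reachable station $j$. It does not depend on the current queues. It is *pure* if all these probabilities are 0 or 1. Assignments that agree almost everywhere (a.e.) are identified.

### B. Charging Stations

Station $j$ has $c_j$ chargers and one first-come-first-served line. Its request intensity, arrival rate and energy load are
$$m_j(x)=g(x)\sum_kq_ku_{kj}(x),\qquad \lambda_j=\int m_j,\qquad U_j=\int x\,m_j(x)\,dx .$$
Let $W_j=W(m_j)$ be the stationary mean wait of this M/G/$c_j$ queue, with $W_j=\infty$ if $U_j\ge c_j$. Put $L(m_j)=\lambda_jW_j$. We assume that some assignment has $U_j<c_j$ for all $j$.

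### C. Charging Network Operator

Given continuous electricity costs $D_j$, the social cost is
$$\mathcal C(u)=\sum_{k,j}q_kt_{kj}\int u_{kj}\,g+\sum_j\big[L(m_j)+D_j(U_j)\big].$$
Total charging time is constant and is omitted. The minimum of $\mathcal C$ is denoted by OPT.

A *tariff* $\tau$ consists of a measurable real payment function $\tau_j(x)$ for each station. An assignment is an *equilibrium* if almost every user visits only stations that minimize $t_{kj}+W_j+\tau_j(x)$. Let $\mathcal W(\tau)$ be the supremum of $\mathcal C$ over equilibria, or $+\infty$ if there are none.

A tariff has *$N$ bands* if $[a,b]$ splits into at most $N$ intervals on which every $\tau_j$ is affine. The tariffs of [1] have one band. We study the loss
$$\Delta_N=\inf\{\mathcal W(\tau):\tau\text{ has }N\text{ bands}\}-\mathrm{OPT}.$$

## III. The Delay Caused by an Individual User

Consider one station with $c$ chargers. The *successors* of a vehicle are the vehicles that follow it on its charger before that charger next becomes idle.

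**Lemma 1.** *Fix $\bar\lambda$ and $\bar U<c$. Consider intensities $m$ on $[0,b]$ with $\lambda\le\bar\lambda$ and $U\le\bar U$.*

1. *If $m\le m'$, then $W(m)\le W(m')$.*
2. *There are uniformly bounded, uniformly Lipschitz functions $e_m$ such that*
$$L(m')-L(m)=\int_0^1\!\!\int_0^b e_{m+s(m'-m)}(x)\,(m'-m)(x)\,dx\,ds. \tag{1}$$
*The map $m\mapsto e_m$ is continuous from $L^1$ to $C[0,b]$.*
3. *We have $e_m(0)=W(m)$. For a.e. $x$, $e_m'(x)$ is the expected number of successors of a vehicle with request $x$.*

*Moreover, every network of Section II has an optimal assignment.*

*Proof.* See Appendix A.

We call $e_m$ the *marginal delay*. The norm of $W^{k,\infty}$ is the largest essential supremum of the derivatives of orders $0,\dots,k$.

**Theorem 1.** *Let $m=\lambda f$, where $f\le M$ is a probability density on $[0,b]$, and suppose $U\le\bar U<c$.*

1. *$\|e_m\|_{W^{4,\infty}[0,b]}\le C(c,b,M,\bar U)$.*
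2. *Let $c\ge2$ and $H(t)=\int(x-t)^+m(x)\,dx$. As $\lambda\to0$,*
$$e_m(x)=\frac1{c!}\int_0^bH^c+\frac{\lambda}{(c-1)!}\int_0^x(x-t)H(t)^{c-1}dt+O(\lambda^{c+1}) \tag{2}$$
*in $W^{4,\infty}[0,b]$, uniformly over $f\le M$.*

*Proof.* See Appendix B.

No smoothness of $f$ is assumed. This matters because routing by thresholds makes the density at a station discontinuous.

## IV. Network Equilibria Under Banded Tariffs

**Theorem 2.** *For every network of Section II there are constants $C$ and $N_0$ with the following property. For each $N\ge N_0$, some $N$-band tariff has a unique equilibrium $u$, and*
$$\mathcal C(u)\le \mathrm{OPT}+CN^{-4}.$$
*The equilibrium is pure, and the tariff is constant on each band.*

*Proof.* See Appendix C.

On each short interval of requests, the construction replaces an optimum by a pure assignment with the same moments of orders 0 to 3 at every station. Theorem 1 shows that the queues barely distinguish the two.

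## V. Socially Optimal Pattern

### A. A Two-Station Network

Take one origin-destination pair with rate $q$ and two stations with $c\ge2$ chargers each. Travel times are equal, and electricity has the same constant unit cost at both stations. Only waiting then depends on the assignment. Write $u(x)$ for the probability of choosing station 1.

Let $g_0$ be any regular density on $[a,1]$. For $\Gamma>1$, set $b=1+\Gamma$ and
$$p=\Gamma^{-1-\frac{2}{2c-1}},\qquad g=(1-p)g_0+\frac p\Gamma\,\mathbf 1_{(1,b]}. \tag{3}$$
As $\Gamma\to\infty$, the added tail carries a vanishing share of both users and energy.

**Theorem 3.** *For every $c\ge2$ and regular $g_0$ there is $\Gamma_0$, and for every $\Gamma\ge\Gamma_0$ there is $q_0>0$, such that the following holds for $0<q\le q_0$. Every socially optimal assignment $u$ has these properties:*

1. *It randomizes: $0<u<1$ a.e. on $[1+\Gamma/8,\,1+3\Gamma/8]$.*
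2. *It chatters: there is an infinite increasing sequence of disjoint open intervals, converging to a point of $(a,b)$, on which $u$ equals 0 and 1 alternately.*

*Proof.* See Appendix D.

To see the mechanism, take $c=2$ and let $\varphi$ be the difference of the two marginal delays. By (2), its fourth derivative is approximately $\lambda_1m_1-\lambda_2m_2$. An optimum uses the station with the smaller marginal delay, so $\varphi''''$ and $\varphi$ have opposite signs. This is the switching law of Fuller's problem, with energy in the role of time.

### B. Limits of Pricing

**Theorem 4.** *In the networks of Theorem 3, every tariff satisfies $\mathcal W(\tau)>\mathrm{OPT}$. Moreover, there is $\gamma>0$, depending on the network, such that $\Delta_N\ge\gamma N^{-4}$ for all $N\ge1$.*

*Proof.* See Appendix E.

**Corollary 4.1.** *In every network of Section II, $\inf_\tau\mathcal W(\tau)=\mathrm{OPT}$. In the networks of Theorem 3, the infimum is not attained and $\Delta_N=\Theta(N^{-4})$ as $N\to\infty$.*

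In these networks, the externality tariff $\tau_j=e_{m_j}-W_j$, evaluated at an optimum, does make that optimum an equilibrium. By Theorem 4 it also admits a worse one. With one charger per station, by contrast, a single threshold is optimal [3], and a one-band tariff makes it the unique equilibrium by Step 4 of Appendix C.

## VI. Conclusion

With exact multi-charger queues, posted tariffs can approach the social optimum but cannot always enforce it. The loss with $N$ bands is $O(N^{-4})$ in every network, and this order is attained for every $c\ge2$. We have not addressed the efficient computation of the tariffs, the size of the constants, or whether chattering occurs at high utilization.

## Supplementary Material

### A. Proof of Lemma 1

*Step 1: Monotonicity.* Consider the ordered vector of times until each charger has cleared all vehicles now present [17]. An arrival waits for the smallest component and adds its request to that component. This recursion is monotone and nonexpansive in the maximum norm, and a request of size zero has no effect. Part 1 follows by coupling. The recursion also shows that the components differ by at most $b$.

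*Step 2: Emptying.* Let $V$ be the total work at the station. Let $\hat V$ be the work at a single server of speed $c$ with the same input. All chargers are busy when $V>cb$, so $\hat V\le V\le\hat V+cb$. The station therefore empties during any idle period of the fast server that is longer than $cb$. Each idle period is that long with probability at least $e^{-\bar\lambda cb}$.

The length and population of a busy period of the fast server have exponential moments, uniformly under our bounds. Start the station with $n$ vehicles, and let $\nu$ be the number served until it empties. Then $\nu$ is bounded by the populations of $n$ busy periods, each started by a request of size $b$, and of a geometric number of further ones. Hence, for each $w>1$, there are $w'>1$ and $C$ with
$$\mathbb E\,(w')^{\nu}\le Cw^n. \tag{4}$$
By the same comparison, a stationary station with one extra vehicle inserted stays nonempty for a further time $t$ with probability at most $Ce^{-t/C}$. Also, the stationary number of vehicles has a uniformly bounded exponential moment.

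*Step 3: First variation.* Let $Z$ be the wait of a hypothetical arrival at time 0. Let $D(t,x)$ be the increase in $Z$ when a request $x$ is inserted at time $-t$. Then $D(t,0)=0$, and $D$ is 1-Lipschitz in $x$. It vanishes if the station with an inserted request $b$ empties before time 0. Thus $\omega_m(x)=\int_0^\infty\mathbb ED(t,x)\,dt$ is uniformly Lipschitz.

For a Poisson process $\eta$ with finite intensity measure $\mu+s\mu'$, and a functional $Z$ that grows at most linearly in the number of points, the perturbation formula [18, Ch. 19] states that
$$\frac{d}{ds}\mathbb EZ=\int\mathbb E[Z(\eta+\delta_y)-Z(\eta)]\,\mu'(dy).$$
Apply this to the station started empty at time $-T$, and let $T\to\infty$. The convergence is uniform by Step 2. We find that $\omega_m$ is the first variation of $W$ and depends continuously on $m$. This gives part 2 with $e_m=W+\lambda\omega_m$.

Since arrivals are Poisson, $\lambda\omega_m(x)$ is the expected total delay that the inserted vehicle causes to later ones. On each sample path this delay is piecewise linear in $x$. Away from finitely many ties, a small increase in $x$ delays exactly the successors, each by that amount. Fubini's theorem gives part 3.

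*Step 4: Existence.* Step 1 gives $Z\ge V/c-b$. The Pollaczek–Khinchine formula for $\hat V$ and the inequality $\lambda\int x^2m\ge U^2$ then give
$$L\ge \frac{U^2}{2c(c-U)}-\lambda b .$$
So a minimizing sequence keeps each $U_j$ away from $c_j$. The functions $e_m$ then lie in a compact subset of $C[0,b]$, and (1) makes $L$ weak-* continuous. The set of assignments is weak-* compact, so a minimizer exists. ∎

### B. Proof of Theorem 1

The bound $f\le M$ gives $\lambda\le2M\bar U$. For $c=1$, part 1 follows from the Pollaczek–Khinchine formula, so let $c\ge2$. Until Step 7, assume that $f$ is continuous on $[0,\infty)$ and vanishes on $[b,\infty)$. No constant will depend on its modulus of continuity.

*Step 1: The forward semigroup.* Consider a station with $d$ chargers, and draw each request when its vehicle plugs in. A state consists of the number $n$ of vehicles present, called the *level*, and the $\min(n,d)$ residual charging times. Represent a signed law by symmetric functions $\rho_n(r)$, with total mass
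$$\langle\rho\rangle=\sum_n\frac{1}{\min(n,d)!}\int\rho_n .$$
For $w>1$, let $X_w$ be the space of continuous families that vanish when some $r_i\ge b$, with norm $\|\rho\|_w=\sum_nw^n\|\rho_n\|_\infty$. For any signed law, let $|\rho|_w$ be its total variation weighted by $w^n$. Thus $|\rho|_w\le C\|\rho\|_w$.

The forward generator is $A=\partial-\lambda I+\lambda G+F$, where $\partial=\sum_i\partial/\partial r_i$. The operators for arrivals and departures are
$$(G\rho)_n(r)=\begin{cases}\sum_if(r_i)\rho_{n-1}(r_{-i}),&n\le d,\\ \rho_{n-1}(r),&n>d,\end{cases}$$
$$(F\rho)_n(r)=\begin{cases}\rho_{n+1}(0,r),&n<d,\\ \sum_if(r_i)\rho_{n+1}(0,r_{-i}),&n\ge d.\end{cases}$$
Here $r_{-i}$ omits coordinate $i$, and $(G\rho)_0=0$.

The operator $\partial$ generates the translations $\rho_n(r+t\mathbf 1)$, and $G,F$ are bounded on $X_w$. So $A$ has the same domain as $\partial$ and generates a strongly continuous semigroup $P_t$, with $\|P_t\|\le e^{Ct}$. Its perturbation series enumerates successive arrivals and departures, so $P_t$ is the transition semigroup. In particular, $\langle A\rho\rangle=0$.

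*Step 2: Smoothing.* Run the station from a signed law $\rho$ for a time $t\in[b,t_1]$. At prescribed times we may remove one waiting vehicle, discarding the path if there is none. We claim that the resulting law $\rho'$ lies in $X_w$ and satisfies
$$\|\rho'\|_w\le C(t_1,w)\,|\rho|_w. \tag{5}$$
It suffices to start from a single state, of level $n_0$. Number the subsequent plug-ins $1,2,\dots$. All vehicles charging at time $t$ are among them.

For an ordered tuple $I$ of $k\le d$ distinct labels, run the system with the requests in $I$ set to infinity. Let $E_{I,n}$ be the event that, at time $t$, exactly these vehicles are charging and the level is $n$. Let $s_1,\dots,s_k$ be their elapsed charging times. These quantities are independent of the true requests in $I$, so
$$\rho'_n(r)=\sum_{|I|=\min(n,d)}\mathbb E\Big[\mathbf 1_{E_{I,n}}\prod_if(s_i+r_i)\Big].$$
On $E_{I,n}$, the $l=\max I-k$ earlier vehicles outside $I$ have finished, so their requests sum to at most $td$. This has probability at most $(Mtd)^l/l!$, independently of the arrivals. Also, $n$ is at most $n_0$ plus the number of arrivals. The number of tuples with a given $l$ is polynomial in $l$. Summing proves (5), and dominated convergence gives continuity.

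*Step 3: Successors.* From now on, $d=c-1$. While a tagged vehicle charges, the rest of the station evolves by $P_t$. Define
$$(T\rho)_n=\rho_{n+1}\mathbf 1_{\{n\ge d\}},\qquad S=\int f(s)P_s\,ds,\qquad K=TS,\qquad R=\sum_{i\ge0}K^i .$$
Thus $T$ moves a waiting vehicle to the tagged charger. The operator $K$ takes the law of the rest at one plug-in to its law at the next successor's plug-in.

We claim that for each $w>1$ there are $v>1$ and $\beta<1$ with
$$\|K^i\rho\|_v\le C\beta^i\|\rho\|_w. \tag{6}$$
Choose $1<v\le\min(w,\sqrt{w'})$, with $w'$ as in (4). An $i$th successor requires $\nu>i$, and the level is at most $\nu$ until the station empties. Hence $|K^i\rho|_v\le Cv^{-i}|\rho|_w$.

Next, $K^l$ is the average of $TP_{s_l}\cdots TP_{s_1}$ over independent requests $s_1,\dots,s_l$. The event $\sum s_i<b$ has probability at most $(Mb)^l/l!$, and on it the product has norm at most $e^{Cb}$. On its complement, (5) applies. For a large fixed $l$ we get
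$$\|K^{i+l}\rho\|_v\le\tfrac12\|K^i\rho\|_v+C|K^i\rho|_v,$$
which proves (6). In Steps 4 and 5 we lower the weight finitely many times, once for each use of $R$.

*Step 4: Stationary identities.* Let $\pi$ be the stationary law of the full station. By Step 2, applied with $c$ chargers, and the exponential moment in Appendix A, $\|\pi\|_w\le C$ for some $w>1$. Being invariant, $\pi$ lies in the kernel of the $c$-charger generator.

Let $\pi_<$ be its restriction to levels $n\le d$. Comparing the two generators shows that $A\pi_<$ has only two nonzero levels:
$$(A\pi_<)_d=-\pi_c(0,\cdot),\qquad (A\pi_<)_c=\lambda\pi_d. \tag{7}$$

Let $\sigma$ be the law of the rest of the station just after a typical plug-in. Arrivals, plug-ins and departures all have rate $\lambda$. A plug-in occurs either at an arrival, which sees $\pi$, or at a departure, which leaves $S\sigma$. Hence $\sigma=\pi_<+K\sigma$. The mass of $K^i\sigma$ tends to zero, so $\sigma=R\pi_<$.

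Now count each charging vehicle according to its request $y$ and its residual time $s$. Campbell's formula gives
$$\pi_{n+1}(s,r)=\lambda\int_s^bf(y)(P_{y-s}\sigma)_n(r)\,dy. \tag{8}$$
In particular, $\pi_{n+1}(0,\cdot)=\lambda(S\sigma)_n$.

*Step 5: Four derivatives.* The commutator $B=TA-AT$ extends to a bounded operator. Direct substitution shows that its only nonzero levels are
$$(B\rho)_d=\lambda\rho_d,\qquad (B\rho)_{d-1}=-\rho_c(0,\cdot).$$
Since $S$ commutes with $A$, we have $KA-AK=BS$. Therefore $AK^i=K^iA-\sum_{l<i}K^lBSK^{i-1-l}$. Sum over $i$, using (6) and the closedness of $A$. This shows that $R$ preserves the domain of $A$, and that
$$AR=RA-RBSR. \tag{9}$$
By (7)–(9), $A\sigma=RJ$, where $J=A\pi_<-BS\sigma$ has three nonzero levels:
$$J_c=\lambda\pi_d,\qquad J_d=-2\pi_c(0,\cdot),\qquad J_{d-1}=\lambda^{-1}\pi_{c+1}(0,0,\cdot). \tag{10}$$
Because $\sigma$ is in the domain of $A$, we may differentiate (8):
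$$\partial_s\pi_{n+1}(s,r)=-\lambda f(s)\sigma_n(r)-\lambda\int_s^bf(y)(P_{y-s}A\sigma)_n(r)\,dy. \tag{11}$$
The function $\pi_{n+1}$ is symmetric, so (11) controls all its partial derivatives. Thus $\lambda^{-1}\pi_{n+1}$ is bounded in $C^1$. By (10), $J$ lies in the domain of $A$. By (9), so does $A\sigma=RJ$. Consequently $\sigma$, $A\sigma$ and $A^2\sigma$ all have bounded norms.

Lemma 1 gives $e_m'(x)=\langle RTP_x\sigma\rangle$. For $\rho$ in the domain of $A$, (9) and $\langle A\,\cdot\rangle=0$ give
$$\langle RTA\rho\rangle=\Psi(\rho),\qquad\text{where}\quad \Psi(\rho):=\langle RB(I+SRT)\rho\rangle .$$
The functional $\Psi$ is bounded. Hence
$$e_m^{(2+i)}(x)=\Psi(P_xA^i\sigma),\qquad i=0,1,2, \tag{12}$$
which proves part 1.

*Step 6: Light traffic.* Use the weight $w=1/\lambda$. In this norm, $T$, $F$ and $B$ are $O(\lambda)$, while $\lambda G$ is $O(1)$. So $K=O(\lambda)$ and $R=I+O(\lambda)$. For $t\le b$ we also have $P_t=P_t^0+O(\lambda)$, where $P^0_t$ is generated by $\partial+\lambda G$ and never lowers the level.

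Let $\Theta=\|\pi_<\|$, and let $J^+$ be the level-$c$ part of $J$. From (8) and (10),
$$\sigma=\pi_<+O(\lambda\Theta),\qquad A\sigma=J^++O(\lambda\Theta).$$
For $n\le d$, (11) therefore reads
$$\partial_s\pi_{n+1}=-\lambda f(s)\pi_n+O(\lambda^{n+2}\Theta).$$
Integrating from $s=b$ and using $\pi_0\le1$ gives $\Theta\le c+C\lambda\Theta$. So $\Theta=O(1)$. Since $\pi_0\ge1-U$, induction on $n$ yields
$$\pi_n(r)=\prod_i\big(-H'(r_i)\big)+O(\lambda^{n+1})\quad\text{in }C^1,\qquad n\le c. \tag{13}$$
By (8) and (11), $\pi_n=O(\lambda^n)$ in $C^1$, uniformly in $n$. Equations (9) and (10) now give
$$A^2\sigma=(\partial+\lambda G)J^++O(\lambda).$$

To evaluate $\Psi$, note that
$$\langle B\rho\rangle=\frac\lambda{d!}\int\rho_d-\frac1{(d-1)!}\int\rho_c(0,r)\,dr=O(\lambda^c)\|\rho\| .$$
The family $KRB\rho$ lives on levels at least $d$ and has norm $O(\lambda^2)\|\rho\|$, so its mass is $O(\lambda^{c+1})\|\rho\|$. Also, $SRT=O(\lambda)$. Therefore
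$$\Psi(\rho)=\langle B\rho\rangle+O(\lambda^{c+1})\|\rho\| .$$
The family $P_x^0J^+$ vanishes below level $c$ and equals $\lambda\pi_d(r+x\mathbf 1)$ at level $c$. The same holds for $P^0_x(\partial+\lambda G)J^+$, with $\partial\pi_d$ in place of $\pi_d$. By (12) and (13), up to errors $O(\lambda^{c+1})$,
$$e_m''(0)=\frac{\lambda H(0)^d}{d!},\qquad e_m'''=\frac{\lambda (H^d)'}{d!},\qquad e_m''''=\frac{\lambda(H^d)''}{d!}.$$
Next, $T\sigma=TK\sigma$ has norm $O(\lambda^2)$ and lives on levels at least $d$. So $e_m'(0)=O(\lambda^{c+1})$.

Finally, an arrival at level $c$ waits $\min_ir_i$, and an arrival at level $n>c$ waits at most $nb$. By (13), $e_m(0)=W=\int H^c/c!+O(\lambda^{c+1})$. These estimates give (2).

*Step 7: General densities.* Approximate $f$ in $L^1$ by continuous densities that are bounded by $2M$ and vanish on $[b,\infty)$. The marginal delays converge uniformly by Lemma 1, and so do the main terms in (2). Bounds in $W^{4,\infty}$ pass to uniform limits. ∎

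### C. Proof of Theorem 2

*Step 1: Choices that fees can enforce.* Let $v=(v_k)$ select one reachable station for each pair. Record its station flows and travel time in the vector $z(v)=\sum_kq_k(\mathbf 1_{v_k},t_{kv_k})$, where $\mathbf 1_j$ is the $j$th unit vector. Let $\Pi$ be the convex hull of these vectors plus the upward ray in the last coordinate. Label its vertices $z(v^1),\dots,z(v^V)$.

Vertex $i$ is the unique minimizer on $\Pi$ of a linear form. The last coefficient of this form is positive, so we may write it as $(p^i,1)$. Then $v_k^i$ is the unique minimizer of $t_{kj}+p^i_j$ for every $k$. Otherwise, changing $v_k^i$ would give a different point of $\Pi$ with no larger value.

Take an optimal assignment, with intensities $m_j$. For each $x$, its vector of flows and travel time belongs to $\Pi$. So there are measurable convex weights $\beta_i(x)$ such that using $v^i$ with probability $\beta_i(x)$ gives the same $m_j$ and no more travel time.

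*Step 2: Purification.* Fix an interval $I$. We claim that the moments $\int_Ix^l\beta_ig$, for $0\le l\le3$ and all $i$, are reproduced by $\{0,1\}$-valued weights with at most $2V^2$ pieces.

Among all weights with these moments, minimize $\sum_ii\int_Ix^4\beta_ig$. A minimizer exists by weak-* compactness, and the minimum is a convex function of the moment vector. Suppose this vector is in the relative interior of the attainable set. Then a subgradient supplies Lagrange multipliers.

The minimizer therefore selects, a.e., the smallest of $V$ polynomials of the form $ix^4+(\text{cubic})$. Any two of them agree at no more than four points, which proves the claim in this case. The remaining moment vectors follow by taking limits, since such step functions with a bounded number of pieces form a compact subset of $L^1$.

*Step 3: Cost.* Put $N_0=2V^2$. Split $[a,b]$ into $\lfloor N/N_0\rfloor$ equal cells, and apply Step 2 to each. This gives a pure assignment $u$ with at most $N$ pieces and with intensities $m_j'$. All arrival rates and loads are preserved, and travel time has not increased.

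On each cell, $m_j'-m_j$ is orthogonal to cubics. At a station with $\lambda_j>0$, Theorem 1 applies uniformly along the segment from $m_j$ to $m_j'$. Subtracting a cubic Taylor polynomial on each cell in (1) gives $|L(m'_j)-L(m_j)|\le CN^{-4}$. Unused stations remain unused. Hence $\mathcal C(u)\le\mathrm{OPT}+CN^{-4}$.

*Step 4: Uniqueness.* Let $W_j$ be the waits under $u$. On a piece that uses $v^i$, set $\tau_j=p_j^i-W_j$. A common constant may be added to make payments nonnegative. Every user then strictly prefers the assigned station.

Let $\tilde u$ be any equilibrium, with waits $\tilde W_j$. Suppose the set of stations with infinite wait is nonempty. Their users can reach no other station, so they use this set under $u$ as well. Its total load under $\tilde u$ is thus less than its total number of chargers, a contradiction.

Now let $j$ maximize $\tilde W_j-W_j$. A user assigned to another station under $u$ still strictly prefers that station to $j$. So station $j$ gains no users, and Lemma 1 gives $\tilde W_j\le W_j$. Likewise, a station that minimizes the difference loses no users, so the minimum is nonnegative. Thus $\tilde W=W$, and strict preference gives $\tilde u=u$. ∎

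### D. Proof of Theorem 3

We choose $\Gamma$ large first and then $q$ small, with $qb<c$. Constants $C,\kappa,\eta$ depend only on $c$ and $g_0$. Terms $O(q)$ may also depend on $\Gamma$, but are uniform over the assignments considered. Put
$$d=c-1,\qquad\varepsilon=p\Gamma,\qquad \zeta=\Gamma^{-1/(2c-1)} .$$
Then $\varepsilon=\zeta^2$, $\varepsilon^c\Gamma=\zeta$ and $\varepsilon^d\Gamma=1/\zeta$.

With $u_1=u$ and $u_2=1-u$, define the shares $\ell_j=\int u_jg$ and the functions $H_j(t)=\int(x-t)^+u_jg\,dx$. Normalize the cost as $\Phi=d!\,q^{-c-1}(L(m_1)+L(m_2))$. If both shares are bounded below, (2) gives
$$\Phi(u)=\frac1c\sum_j\ell_j\int_0^bH_j^c+O(q). \tag{14}$$
Let $\Phi_0(u)$ be the main term of (14) computed with $g_0$ in place of $g$. The two main terms differ by at most $C(\varepsilon+\varepsilon^c\Gamma)\le C\zeta$.

*Step 1: Constant splits are not optimal.* Let $H_0(t)=\int(x-t)^+g_0\,dx$. For a constant $\theta$,
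$$\Phi_0(\theta)=\frac{\theta^{c+1}+(1-\theta)^{c+1}}{c}\int H_0^c\ \ge\ \Phi_0(\tfrac12).$$
Take $y\in C^2[0,1]$ with $y(1)=y'(1)=0$ and $y'=-1$ on $[0,a]$. For small $s$, the assignment $u=(1+sy''/g_0)/2$ is feasible. Under $g_0$ it has shares $(1\pm s)/2$ and functions $(H_0\pm sy)/2$. Hence
$$\Phi_0(u)-\Phi_0(\tfrac12)=2^{-c}s^2\Big[\int H_0^dy+\frac d2\int H_0^{d-1}y^2\Big]+O(s^4).$$
The function $tH_0'(t)$ is an $L^2$ limit of admissible $y$. For it, integration by parts evaluates the two terms in the bracket as
$$-\frac1c\int H_0^c\qquad\text{and}\qquad\frac1c\int H_0^c-\frac12\int t^2g_0H_0^d .$$
Their sum is negative. So some assignment with shares near $1/2$ has $\Phi_0=\Phi_0(\frac12)-3\eta$, with $\eta>0$.

Call $u$ *near-optimal* if $\Phi(u)\le\min\Phi+\eta$. There is $\kappa>0$ such that every near-optimal $u$ satisfies
$$\ell_1,\ell_2\ge\kappa,\qquad\|u-\theta\|_{L^\infty[a,1]}\ge\kappa\quad\text{for all }\theta\in[0,1]. \tag{15}$$
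Indeed, if one share is below $\kappa$, apply (2) to the other station alone. This gives $\Phi(u)\ge2^c\Phi_0(\frac12)-C\kappa-C\zeta-O(q)$, which is too large when $\kappa$ is small. So (14) applies and yields $\Phi_0(u)\le\Phi_0(\frac12)-\eta$. Since $\Phi_0$ is Lipschitz, the second assertion follows after decreasing $\kappa$.

*Step 2: The switching function.* For near-optimal $u$, let $\varphi=d!\,q^{-c}(e_{m_1}-e_{m_2})$. By Lemma 1, the derivative of $\Phi$ in a feasible direction $v$ is $\int\varphi vg$. Set
$$\kappa_j=\ell_j^{1/d}\in[\kappa,1],\qquad y=\kappa_1H_1-\kappa_2H_2,\qquad Q=\sum_{i=0}^{d-1}(\kappa_1H_1)^i(\kappa_2H_2)^{d-1-i}.$$
By (2), $\varphi''=Qy+O(q)$ in $W^{2,\infty}[0,b]$, and $|\varphi(1)|+|\varphi'(1)|\le C$.

The function $Q$ is comparable to $(H_1+H_2)^{d-1}$. On $[0,1+\Gamma/2]$ it is bounded away from zero and bounded in $W^{2,\infty}$, uniformly in $u$. So $z:=\varphi''/Q$ equals $y+O(q)$ in $W^{2,\infty}$ there. Consequently
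$$z''/g=\kappa_1u-\kappa_2(1-u)+O(q)\qquad\text{a.e. on }[a,1+\Gamma/2]. \tag{16}$$
We take $q$ so small that this error is at most $\kappa^2/2$.

On the tail, write $x=1+\Gamma\xi$ with $\xi\in[0,1]$, and rescale:
$$\hat\varphi=\frac{\varphi}{\varepsilon^d\Gamma^2},\qquad\hat y=\frac y\varepsilon,\qquad\hat z=\frac z\varepsilon,\qquad\hat Q=\frac Q{\varepsilon^{d-1}} .$$
There, $g=\varepsilon/\Gamma^2$ and $H_1+H_2=\varepsilon(1-\xi)^2/2$. With derivatives taken in $\xi$, we obtain the following.

- On $[0,1]$: $\hat\varphi''=\hat Q\hat y+O(q)$ and $\hat y''=\kappa_1u-\kappa_2(1-u)$. Also $\hat y(1)=\hat y'(1)=0$, so $|\hat y|,|\hat y'|\le1$.
- On $[0,\frac12]$: $\hat\varphi''=\hat Q\hat z$ and $1/C\le\hat Q\le C$. The derivative $\hat z''$ equals the right side of (16), so $|\hat z''|\le2$.
- At the left end: $|\hat\varphi(0)|+|\hat\varphi'(0)|\le C\zeta$.

*Step 3: An energy estimate.* We allow a tolerance $\delta$, which is needed in Appendix E.

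**Lemma 2.** *There is $\delta_0>0$ with the following property. Let $u$ be near-optimal and $0\le\delta\le\delta_0$. Suppose that, a.e. on the tail, $u=0$ where $\hat\varphi>\delta$ and $u=1$ where $\hat\varphi<-\delta$. Then*
$$\int_{1/8}^{3/8}\big(\hat z^2+|\hat\varphi|\big)\,d\xi\le C\delta .$$

*Proof.* For $s\in[\frac18,\frac14]$, let $Y(s)$ be the integral of $\hat z^2+|\hat\varphi|$ over $I_s=[\frac14-s,\frac14+s]$. The hypothesis gives
$$(\hat\varphi'\hat y-\hat\varphi\hat y')'\ge\hat Q\hat y^2+\kappa|\hat\varphi|-2\delta-O(q).$$
Integrate over $[0,1]$. The boundary term vanishes at 1 and has size at most $C\zeta$ at 0. Hence
$$Y(\tfrac14)\le C(\zeta+\delta)+O(q), \tag{17}$$
which we can make as small as we wish.

Similarly, on $[0,\frac12]$,
$$(\hat\varphi'\hat z-\hat\varphi\hat z')'\ge\hat Q\hat z^2+\tfrac\kappa2|\hat\varphi|-3\delta .$$
This inequality has no $O(q)$ term. Integrating over $I_s$ gives
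$$Y(s)\le C\sum_{\partial I_s}\big(|\hat\varphi'\hat z|+|\hat\varphi\hat z'|\big)+C\delta . \tag{18}$$

Suppose $Y(s)>0$, and put $h=Y(s)^{1/5}\le\frac14$. On any subinterval of $I_s$ of length $h$, the function $\hat z$ is within $Ch^2$ of an affine function, and $\int\hat z^2\le h^5$. Equivalence of norms on affine functions gives $|\hat z|\le Ch^2$ and $|\hat z'|\le Ch$. Then $|\hat\varphi''|\le Ch^2$ and $\int|\hat\varphi|\le h^5$, so the same argument gives $|\hat\varphi'|\le Ch^3$.

Since $Y'=\sum_{\partial I_s}(\hat z^2+|\hat\varphi|)$, (18) becomes
$$Y\le C\big(Y^{3/5}(Y')^{1/2}+Y^{1/5}Y'+\delta\big).$$
By Young's inequality, $Y\le C_1(Y^{1/5}Y'+\delta)$ for a constant $C_1$. If $Y(\frac18)>2C_1\delta$, then $(Y^{1/5})'\ge1/(10C_1)$ throughout $[\frac18,\frac14]$. This gives $Y(\frac14)\ge(80C_1)^{-5}$, which contradicts (17) when $\zeta$, $\delta_0$ and $q$ are small. ∎

*Step 4: Randomization.* Let $u$ be optimal. The first-order condition says that $u=0$ a.e. where $\varphi>0$, and $u=1$ a.e. where $\varphi<0$. Lemma 2 with $\delta=0$ shows that $\varphi$ vanishes on $[1+\Gamma/8,1+3\Gamma/8]$.

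Let $x_*\ge a$ be the smallest point such that $\varphi$ vanishes on $[x_*,1+3\Gamma/8]$. On this interval $z''=0$, so (16) gives
$$\Big|u-\frac{\kappa_2}{\kappa_1+\kappa_2}\Big|\le\frac\kappa4 .$$
The ratio lies in $[\kappa/2,1-\kappa/2]$, which proves part 1. By (15), we also have $x_*>a$.

*Step 5: Infinitely many thresholds.* The functions $\varphi,\varphi',z,z'$ are continuous and vanish at $x_*$. Suppose that $\varphi\ge0$ on a left neighborhood of $x_*$.

Where $\varphi>0$, we have $u=0$, so $z''<0$ by (16). The derivative of a Lipschitz function vanishes a.e. on its zero set. Applying this to $\varphi,\varphi',z,z'$ in turn gives $z''=0$ a.e. where $\varphi=0$.

Thus $z$ is concave on the neighborhood, and its boundary values force $z\le0$. Then $\varphi$ is concave, and its boundary values force $\varphi\le0$. So $\varphi$ vanishes on the neighborhood, contradicting the choice of $x_*$. The case $\varphi\le0$ is symmetric.

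Therefore $\varphi$ takes both signs in every left neighborhood of $x_*$. Continuity and the first-order condition give the intervals in part 2. ∎

### E. Proof of Theorem 4

*Step 1: Every tariff has a pure equilibrium.* Let $\psi=\tau_1-\tau_2$, and order requests lexicographically by $(\psi(x),x)$. For $s\in[0,1]$, let $E_s$ be an initial segment of $g$-measure $s$. Send $E_s$ to station 1 and the rest to station 2. By Lemma 1, the resulting difference $\omega(s)=W_2-W_1$ is continuous in $s$.

Consider the sets
$$\{s:\psi\le\omega(s)\text{ a.e. on }E_s\},\qquad\{s:\psi\ge\omega(s)\text{ a.e. off }E_s\}.$$
They are closed, they cover $[0,1]$, and they contain 0 and 1 respectively. So they intersect, and a common point gives a pure equilibrium $u$. By Theorem 3 it is not optimal, which proves the first assertion.

If $\tau$ has $N$ bands, then $\psi$ is affine on each band. So $u$ has at most $n=2N$ jumps.

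*Step 2: A nearby almost stationary assignment.* Let $\Delta=\Phi(u)-\min\Phi>0$ and $\eta_1=\kappa/240$. We use Ekeland's principle [19] in the following form. Suppose a continuous function on a complete metric space is within $\Delta$ of its infimum at $u$. Then for each $r>0$ there is a point $\tilde u$, within distance $r$ of $u$ and of no greater value, that minimizes the function plus $(\Delta/r)\,\mathrm{dist}(\cdot,\tilde u)$.

Apply this to $\Phi$, with the distance $\int|u-\tilde u|g$ and with $r=p\eta_1$. In tail coordinates, $\int_0^1|u-\tilde u|\,d\xi\le\eta_1$. The first-order condition for $\tilde u$ gives the sign hypothesis of Lemma 2, with
$$\delta=\frac{\Delta}{p\eta_1\varepsilon^d\Gamma^2}.$$
If $\Delta>\eta$ or $\delta>\delta_0$, then $\Delta$ is bounded below independently of $N$, and we are done. Otherwise Lemma 2 applies to $\tilde u$, and its function $\hat z$ satisfies
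$$\int_{1/8}^{3/8}\hat z^2\le C\delta. \tag{19}$$

*Step 3: Few jumps force a large integral.* Split $[\frac18,\frac38]$ into $4n$ cells of length $h=1/(16n)$. At most $n$ cells contain a jump of $u$ in their interior. At most $n$ cells have $\int|u-\tilde u|>16\eta_1h$. So at least $2n$ cells have neither defect.

On such a cell, (16) for $\tilde u$ gives
$$\pm\hat z''\ge\frac\kappa2-2|u-\tilde u|,$$
with one fixed sign. Let $\chi=t^2(1-t)^2$, where $t\in[0,1]$ is the relative position in the cell. Then $\int\chi=h/30$ and $\chi\le1/16$. Integrating by parts twice,
$$\Big|\int\hat z\chi''\Big|=\Big|\int\hat z''\chi\Big|\ge\frac{\kappa h}{60}-2\eta_1h=\frac{\kappa h}{120}.$$
Since $\|\chi''\|_{L^2}\le Ch^{-3/2}$, the Cauchy–Schwarz inequality gives $\int\hat z^2\ge h^5/C$ on the cell.

Summing over the $2n$ cells and using (19), we obtain $\delta\ge N^{-4}/C$. Finally, $\mathcal C(u)-\mathrm{OPT}=q^{c+1}\Delta/d!$ is a positive multiple of $\delta$, with a factor that depends only on the network. Hence $\Delta_N\ge\gamma N^{-4}$. ∎
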